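\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Remark,style=definition]{remark}
\newcommand{\R}{\mathbb R}

\title{One-Sided Colonel Blotto with Monotone Battlefield Games:\\
A Short Proof of a Corrected Minimax Theorem\\ for the Min Aggregator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-level Colonel Blotto game in which one player
deterministically divides a continuous budget among battlefields, a matrix
game is played on each battlefield, and the allocating player receives the
smallest expected payoff. Afiouni, \v{C}ern\'y, Ling and Kroer state a minimax
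theorem for this game that assumes only continuous utilities. That statement is
false: we give a game with affine utilities whose max-min and min-max values
are $1/2$ and $2/3$. For continuous utilities that are nondecreasing in the
allocation, we prove the theorem in a few lines by writing down an equilibrium.
The same argument works for the largest class of continuous battlefields that
contains all continuous $1\times1$ battlefields and always guarantees an
equilibrium, and we determine this class. Continuity alone suffices if the
allocation may be randomized, with the minimum taken after the expectation.
\end{abstract}

\section{Introduction}
In a Colonel Blotto game, a limited number of soldiers must be spread over
several battlefields without knowledge of the opponent's plan. In the original
model, which goes back to \citet{borel}, the soldier counts alone decide each
battlefield. \citet{aclk} added a second level of play: the soldier counts
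determine a zero-sum matrix game, which the players must still play.

In this paper, we consider their central existence result for continuous
soldiers, Theorem~10.\footnote{Theorem and section numbers of \citet{aclk}
refer to the arXiv version.} It concerns the \emph{one-sided} game, where only
the maximizer has soldiers, under the \emph{min aggregator}, where she is paid
according to her worst battlefield. It asserts that if utilities are continuous
in the allocation, then the minimax identity holds even though the allocation
is not randomized. The published argument convexifies the minimum over
battlefields, dualizes it, passes to an extended-real-valued payoff, and checks
three hypotheses in order to apply the Kneser--Fan theorem.

We make three contributions, summarized in Table~\ref{tab:results}. First, we
show that the theorem is false as printed (Proposition~\ref{prop:counter}). We
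therefore do not prove it at that strength; either the hypothesis or the
strategy space has to change. Second, we give a short proof for continuous
\emph{nondecreasing} utilities (Theorem~\ref{thm:main}). Monotonicity is
already assumed in the analysis of the subgradient method of \citet{aclk}, and
it holds in all of their experiments with continuous soldiers. Our proof needs
only optimal strategies in the individual matrix games and the existence of
maxima on compact sets. It also works under a weaker condition, which we show
to be the weakest possible condition on individual continuous battlefields
that admits all the $1\times1$ ones (Theorem~\ref{thm:sharp}). Third, we show
that continuity alone is enough if the allocation is randomized as in their
discrete model (Theorem~\ref{thm:mixed}). This last result includes their
minimax theorem for discrete soldiers under the min aggregator, Theorem~6, in
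full.

\paragraph{Related work.}
The model is due to \citet{aclk}, who use the theorem of Kneser and
\citet{fan} in the form given by \citet{sion}. We know of no other proof or
correction of their Theorem~10. The formula for the max-min value in our
Theorem~\ref{thm:main} is their Proposition~4; we obtain it along the way and
rely on none of their results. Fixing a threshold and looking only at what
falls below it is the standard route to bottleneck duality \citep{ef}, and our
proof is an instance of that idea. For increasing $1\times1$ battlefields, the
allocation problem is classical and is described by the equalization principle
of \citet{germeier}. The step we add is the choice of the minimizer's subgame
strategies at the thresholds. Worst-case aggregation also appears in
weakest-link contests \citep{kr} and in the min-games of \citet{gv}. For
randomized allocations we claim no new method: we combine the separation proof
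of the minimax theorem, which goes back to \citet{ville}, with the
factorization of the minimizer's strategy that \citet{aclk} use for discrete
soldiers.

\begin{table}[t]
\centering
\begin{tabular}{@{}lllcl@{}}
\toprule
\textbf{Allocation} & \textbf{Soldiers} & \textbf{Battlefields} &
\textbf{NE guaranteed} & \\
\midrule
Pure & Continuous & Continuous (even affine) & No & Prop.~\ref{prop:counter}\\
 & Continuous & Continuous, nondecreasing & Yes & Thm.~\ref{thm:main}\\
 & Continuous & Continuous, uniform & Yes & Thm.~\ref{thm:sharp}\\
\midrule
Randomized & Continuous & Continuous & Yes & Thm.~\ref{thm:mixed}\\
 & Discrete & Arbitrary & Yes & Thm.~\ref{thm:mixed}\\
\bottomrule
\end{tabular}
\caption{Nash equilibria (NE) in the one-sided game with min aggregator.
Uniform battlefields are introduced in Definition~\ref{def:uniform}.}
\label{tab:results}
\end{table}

\section{Preliminaries}
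There are $n\ge1$ battlefields. Player~2, the maximizer, has a budget $m>0$ and
chooses an allocation from
\[
\Sigma=\Bigl\{\sigma\in\R^n_{\ge0}:\ \sum_{i\in[n]}\sigma_i=m\Bigr\}.
\]
On battlefield $i$, player $j$ has a finite nonempty action set
$\mathcal A_i^j$. If the battlefield receives $s\in[0,m]$ soldiers, its payoff
matrix is $A_i(s)=\bigl(u_i(\alpha^1,\alpha^2,s)\bigr)_{\alpha^1,\alpha^2}$.
The rows belong to Player~1, the minimizer. We identify the battlefield with
the map $A_i$, and call it \emph{continuous}, \emph{affine} or
\emph{nondecreasing} if every entry has that property as a function of $s$.

Player~1 does not observe the allocation and chooses
$x\in X=\prod_i\Delta(\mathcal A_i^1)$. Player~2 chooses $\sigma\in\Sigma$ and
$y\in Y=\prod_i\Delta(\mathcal A_i^2)$. In the notation of \citet{aclk}, these
are $\delta^1$, $\sigma^2$ and $\delta^2$. The payoff is
\[
U(x;\sigma,y)=\min_{i\in[n]}\;x_i^\top A_i(\sigma_i)\,y_i .
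\]
Their Theorem~10 asserts that for all continuous battlefields,
\begin{equation}\label{eq:minimax}
\min_{x}\max_{\sigma,y}U(x;\sigma,y)=\max_{\sigma,y}\min_{x}U(x;\sigma,y).
\end{equation}
Here $U$ is continuous on a compact set, so all extrema are attained. A profile
$(x^*;\sigma^*,y^*)$ is a \emph{partially pure Nash equilibrium} (PPNE) with
value $V$ if
\begin{equation}\label{eq:saddle}
U(x^*;\sigma,y)\le V\le U(x;\sigma^*,y^*)\qquad\text{for all }x,\sigma,y.
\end{equation}
Since a max-min never exceeds the corresponding min-max, \eqref{eq:saddle}
implies \eqref{eq:minimax}, with both sides equal to $V$.

The only game-theoretic result we use is the one that defines the value of a
single battlefield.

\begin{theorem}[\citealp{vn}]\label{thm:vn}
For every real matrix $A$ there are a number $\operatorname{val}A$ and mixed
strategies $x^*,y^*$, called optimal, such that
$x^{*\top}Ay\le\operatorname{val}A\le x^\top Ay^*$ for all mixed strategies
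$x,y$.
\end{theorem}

We write $v_i(s)=\operatorname{val}A_i(s)=\min_{x_i}\max_{y_i}x_i^\top
A_i(s)y_i$. Changing each entry of a matrix by at most $\varepsilon$ changes
this min-max by at most $\varepsilon$, so $v_i$ is continuous whenever $A_i$
is.

\section{Colonel Blotto with Pure Allocations}

\subsection{Continuous Battlefields}
Additional soldiers may strengthen one of Player~2's actions and weaken
another. Player~1, who cannot see the allocation, must then guard against each
action at its strongest. This is enough to break \eqref{eq:minimax}.

\begin{restatable}{proposition}{propcounter}\label{prop:counter}
Consider the one-sided continuous two-level Blotto game with min aggregator,
$n=2$, $m=1$, and affine battlefields
\[
A_1(s)=\begin{pmatrix}s&0\\0&2-s\end{pmatrix},\qquad
A_2(s)=\begin{pmatrix}2+s\end{pmatrix}.
\]
Its max-min value is $1/2$ and its min-max value is $2/3$. In particular, it
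has no PPNE.
\end{restatable}

In this example $v_1(s)=s(2-s)/2$ and $v_2(s)=2+s$ are strictly increasing and
concave on $[0,1]$. Assuming that the battlefield \emph{values} are increasing
or concave therefore does not repair the theorem. Appendix~\ref{app:kf} locates
the error in the published argument.

\subsection{Nondecreasing Battlefields}
Suppose now that additional soldiers never lower an entry of the payoff matrix.
Let $V$ be the highest value that Player~2 can reach on all battlefields at
once. On each battlefield, Player~1 plays as if he faced the largest number of
soldiers for which the value there is still at most $V$. Every allocation
leaves some battlefield at or below this threshold, and on that battlefield he
concedes at most $V$. This gives our main result.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Consider a one-sided continuous two-level Blotto game with min aggregator whose
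battlefields are continuous and nondecreasing. Then a PPNE exists, and
\[
\min_{x}\max_{\sigma,y}U(x;\sigma,y)=\max_{\sigma,y}\min_{x}U(x;\sigma,y)
=\max_{\sigma\in\Sigma}\min_{i\in[n]}v_i(\sigma_i).
\]
\end{restatable}

The proof is in Appendix~\ref{app:main}. It applies Theorem~\ref{thm:vn} only
to one battlefield at a time. That much is unavoidable, because
Theorem~\ref{thm:vn} is the case $n=1$ of Theorem~\ref{thm:main}.

\begin{remark}
Entrywise monotonicity is the hypothesis of Lemma~1 of \citet{aclk}.
Theorem~\ref{thm:main} covers the linear utilities of their Theorem~11, the
affine utilities of their Proposition~6, and the affine, quadratic and
logarithmic utilities of their experiments. An equilibrium thus does exist in
all of these cases.
\end{remark}

\subsection{Uniform Battlefields}
The proof of Theorem~\ref{thm:main} uses monotonicity only to find one strategy
that serves Player~1 on a whole sublevel set of $v_i$. We give this property a
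name.

\begin{definition}[Uniform battlefield]\label{def:uniform}
A battlefield $A_i$ is \emph{uniform} if for every $t\in\R$ there is an
$x_i\in\Delta(\mathcal A_i^1)$ such that $x_i^\top A_i(s)y_i\le t$ for all
$y_i\in\Delta(\mathcal A_i^2)$ and all $s\in[0,m]$ with $v_i(s)\le t$.
\end{definition}

A continuous nondecreasing battlefield is uniform: take $x_i$ optimal at the
largest such $s$, if there is one. For a continuous nonincreasing battlefield,
take the smallest. A battlefield is also uniform if one strategy of Player~1 is
optimal for every $s$. This includes $A_i(s)=sC$ for any real matrix $C$, and
every $1\times1$ battlefield, that is, every battlefield decided by the soldier
count alone. Uniformity is exactly what the minimax theorem requires of a
battlefield, in the following sense.

\begin{restatable}{theorem}{thmsharp}\label{thm:sharp}
Consider one-sided continuous two-level Blotto games with min aggregator and a
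fixed budget $m>0$.
\begin{enumerate}
\item[(a)] If all battlefields are continuous and uniform, then a PPNE exists,
with value $\max_{\sigma}\min_i v_i(\sigma_i)$.
\item[(b)] If $A_1$ is continuous and not uniform, then there is a continuous
$1\times1$ battlefield $A_2$ such that \eqref{eq:minimax} fails for the game
with battlefields $A_1,A_2$.
\end{enumerate}
\end{restatable}

Thus, if a class of continuous battlefields contains all continuous
$1\times1$ battlefields, then \eqref{eq:minimax} holds for every game built
from the class if and only if all its members are uniform. A particular game
may still have a PPNE without being uniform, for instance when its non-uniform
battlefield pays too much ever to attain the minimum.

\section{Colonel Blotto with Randomized Allocations}
The other way to repair the theorem is to keep its hypothesis and let Player~2
randomize. Given a set $S\subseteq\Sigma$ of admissible allocations, she
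chooses a Borel probability measure $\mu$ on $S\times Y$. As in the discrete
model of \citet{aclk}, the minimum is taken after the expectation:
\[
\bar U(x;\mu)=\min_{i\in[n]}\;
\mathbb E_{(\sigma,y)\sim\mu}\bigl[x_i^\top A_i(\sigma_i)y_i\bigr].
\]
This payoff depends on $\mu$ only through the vectors
$\mathbb E_\mu[A_i(\sigma_i)y_i]$, which have $N=\sum_i|\mathcal A_i^1|$
coordinates in total. One separating hyperplane in $\R^N$ then yields an
equilibrium.

\begin{restatable}{theorem}{thmmixed}\label{thm:mixed}
Let $S\subseteq\Sigma$ be nonempty and compact, and suppose that each map
$\sigma\mapsto A_i(\sigma_i)$ is continuous on $S$. Then there are $x^*\in X$,
$w\in\R$ and a probability measure $\mu^*$ supported on at most $N$ points of
$S\times Y$ such that $\bar U(x^*;\mu)\le w\le\bar U(x;\mu^*)$ for all $x$ and
$\mu$.
\end{restatable}

\begin{remark}
Taking $S=\Sigma$ covers all continuous battlefields. For integer $m$, taking
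$S$ to be the finite set of integer allocations makes continuity automatic and
gives Theorem~6 of \citet{aclk}. Their model requires $y_i$ to be a function of
$\sigma_i$. This makes no difference, since replacing $y_i$ by
$\mathbb E_\mu[y_i\mid\sigma_i]$ preserves $\mathbb E_\mu[A_i(\sigma_i)y_i]$.
\end{remark}

\section{Conclusion}
In the one-sided two-level Blotto game with min aggregator, continuity does not
guarantee an equilibrium with a pure allocation. Continuity and entrywise
monotonicity together do, and the equilibrium can be read off from at most two
matrix games per battlefield. The argument extends to continuous uniform
battlefields, and no larger class of continuous battlefields has the same
guarantee. With randomized allocations and the minimum taken after the
expectation, continuity is enough.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}
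\propcounter*
\begin{proof}
Write $\sigma=(s,1-s)$, $x_1=(p,1-p)$ and $y_1=(q,1-q)$, with
$s,p,q\in[0,1]$. Battlefield~1 pays at most $2$ and battlefield~2 pays at least
$2$, so
\[
U=s\,pq+(2-s)(1-p)(1-q).
\]

\emph{Max-min value.} We have $\min_pU=\min\{sq,\,(2-s)(1-q)\}$. The first term
is nondecreasing in $q$, the second is decreasing, and they agree at $q=1-s/2$.
Hence $\max_q\min_pU=s(2-s)/2$. The maximum of this expression is $1/2$,
attained at $s=1$.

\emph{Min-max value.} We have $\max_qU=\max\{sp,\,(2-s)(1-p)\}$, and so
$\max_{s,q}U=\max\{p,\,2(1-p)\}$. The minimum of this expression is $2/3$,
attained at $p=2/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\thmmain*
\begin{proof}
Let $\sigma^*$ maximize the continuous function $\min_iv_i(\sigma_i)$ over
$\Sigma$, and let $V$ be the maximum. Take $y_i^*$ optimal in
$A_i(\sigma_i^*)$. Then $U(x;\sigma^*,y^*)\ge V$ for every $x$.

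For each $i$, let $s_i$ be the largest point of the compact set
$\{s\in[0,m]:v_i(s)\le V\}$, and take $x_i^*$ optimal in $A_i(s_i)$. If the set
is empty, take any $x_i^*$. Now fix any $(\sigma,y)$. By the definition of $V$,
some $i$ has $v_i(\sigma_i)\le V$. For this $i$, the point $s_i$ exists and
$\sigma_i\le s_i$, so
\[
U(x^*;\sigma,y)\le x_i^{*\top}A_i(\sigma_i)y_i
\le x_i^{*\top}A_i(s_i)y_i\le v_i(s_i)\le V .
\]
This is \eqref{eq:saddle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\thmsharp*
\begin{proof}
(a) Choose $V$, $\sigma^*$ and $y^*$ as in the preceding proof, so that
$U(x;\sigma^*,y^*)\ge V$ for every $x$. Let $x_i^*$ be given by
Definition~\ref{def:uniform} with $t=V$. For any $(\sigma,y)$, some $i$ has
$v_i(\sigma_i)\le V$, and then
$U(x^*;\sigma,y)\le x_i^{*\top}A_i(\sigma_i)y_i\le V$.

(b) Suppose that the condition of Definition~\ref{def:uniform} fails at $t$.
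Then the compact set $L=\{s\in[0,m]:v_1(s)\le t\}$ is nonempty, and
\[
w:=\min_{x_1}\ \max_{s\in L,\;y_1}\ x_1^\top A_1(s)y_1>t,
\]
where the inequality is strict because the minimum is attained. Define the
continuous $1\times1$ battlefield $A_2(r)=w+t-v_1(m-r)$ for $r\in[0,m]$. Under
the allocation $(s,m-s)$, it pays $w+t-v_1(s)$.

\emph{Max-min value.} Against the allocation $(s,m-s)$ and any $y$, an optimal
strategy in $A_1(s)$ holds $U$ to at most
$\min\{v_1(s),\,w+t-v_1(s)\}\le(w+t)/2$. So the max-min value is at most
$(w+t)/2<w$.

\emph{Min-max value.} Against any $x_1$, there are $s\in L$ and $y_1$ with
$x_1^\top A_1(s)y_1\ge w$. Since $v_1(s)\le t$, battlefield~2 also pays at
least $w$ under $(s,m-s)$. So the min-max value is at least $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixed}}
\thmmixed*
\begin{proof}
The set
$K=\{(A_i(\sigma_i)y_i)_{i\in[n]}:(\sigma,y)\in S\times Y\}\subseteq\R^N$ is
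compact, and hence so is its convex hull $C$. For every $\mu$, the vector $c$
with blocks $c_i=\mathbb E_\mu[A_i(\sigma_i)y_i]$ lies in $C$, and
$\bar U(x;\mu)=\min_ix_i^\top c_i$. Choose $c^*\in C$ whose smallest coordinate
is as large as possible, and call that coordinate $w$.

The convex sets $C$ and $(w,\infty)^N$ are disjoint, so some $q\ne0$ satisfies
$q^\top c\le q^\top z$ for all $c\in C$ and $z\in(w,\infty)^N$. Each coordinate
of $z$ can be made arbitrarily large, so $q\ge0$. Scale $q$ to have coordinate
sum $1$. Letting $z\to(w,\dots,w)$ gives $q^\top c\le w$ on $C$. Write the
$i$th block of $q$ as $p_ix_i^*$, where $p_i$ is its sum and
$x_i^*\in\Delta(\mathcal A_i^1)$ is arbitrary if $p_i=0$. Then for every $\mu$,
\[
\bar U(x^*;\mu)=\min_ix_i^{*\top}c_i\le\sum_ip_i\,x_i^{*\top}c_i
=q^\top c\le w .
\]

All coordinates of $c^*$ are at least $w$, so $q^\top c^*=w$. Since
$q^\top c\le w$ on $K$, the point $c^*$ is a convex combination of points of
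$K$ in the hyperplane $q^\top c=w$. This hyperplane has dimension $N-1$, so by
Carath\'eodory's theorem at most $N$ points are needed. Let $\mu^*$ put the
corresponding weights on preimages of these points in $S\times Y$. Then
$\bar U(x;\mu^*)=\min_ix_i^\top c_i^*\ge w$ for every $x$.
\end{proof}

\subsection{Discussion: The Gap in the Kneser--Fan Argument}\label{app:kf}
\citet[Section~E.12]{aclk} give Player~2 an extra variable $\lambda$, ranging
between the smallest and the largest utility. For $z=(\sigma,y,\lambda)$ they
set $F(x;z)=\lambda$ if $\lambda\le U(x;\sigma,y)$, and $F(x;z)=-\infty$
otherwise. The Kneser--Fan theorem requires $F$ to be convexlike in $x$. In
particular, for any $x',x''$ there must be a single $\tilde x$ with
\[
F(\tilde x;z)\le\tfrac12F(x';z)+\tfrac12F(x'';z)\qquad\text{for all }z.
\]
Their verification fixes $z$ first and lets $\tilde x$ depend on it.

A single $\tilde x$ need not exist, even for nondecreasing battlefields. Let
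$n=m=1$, let $A_1(s)$ be $s$ times the $2\times2$ identity matrix, and let
$x'=e_1$ and $x''=e_2$ be the two pure strategies. For $j\in\{1,2\}$, the
right-hand side is $-\infty$ at $z=(1,e_j,\tfrac12)$. This forces the $j$th
coordinate of $\tilde x$ to be less than $\tfrac12$, which cannot hold for both
$j$. Adding monotonicity to the hypotheses would therefore not make the
published argument a proof of Theorem~\ref{thm:main}.

\end{document}
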